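\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bbF}{\mathbb F}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcP}{\mathcal P}
\newcommand{\mcR}{\mathcal R}
\newcommand{\mcU}{\mathcal U}
\newcommand{\mcE}{\mathcal E}
\newcommand{\bI}{\mathbf I}
\newcommand{\bb}{\mathbf b}
\newcommand{\ett}{\mathbf 1}

\begin{document}

\title{Impulse Control with Incommensurate Delays:\\ Relaxation, Small-Cost Rates and Undecidability}
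\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study infinite horizon impulse control, under a general observation filtration, of systems whose input acts jointly through several delays, as the fixed intervention cost $\delta$ tends to zero. The limit is governed by the number $d$ of rationally independent delays. We identify the relaxed controls with the marginals of causal random fields on a lattice of rank $d$. When there are at least two inputs, finitely many lattice sites suffice on every bounded horizon if and only if $d=1$, or $d=2$ and no information arrives. For $d\geq2$ and bounded exogenous rewards that are sufficiently regular in time, we determine the worst-case loss caused by the cost, up to constants, for every choice of delays. It is $\delta^{1/d+o(1)}$ for almost all delays. We do the same for L\'evy driven functional equations with bounded Lipschitz coefficients, uncontrolled noise and a large discount rate, with the worst case taken over all state dimensions and input sets. The order is then $\delta^{1/(d+2)}$ for almost all delays. Finally, when $d\geq2$, no algorithm decides whether a deterministic problem with finitely many inputs has limiting value zero.
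\end{abstract}

\section{Introduction}
In impulse control, an operator acts on a system at a sequence of stopping times and pays for each action. We consider interventions that reset an input, such as the discharge of a power plant, to a value in a compact set $U$. A control $u=(\tau_j,\beta_j)_{j\geq1}$ then produces a piecewise constant input $I^u$. When the input reaches the system along several routes, with delays $0=\theta_0<\theta_1<\cdots<\theta_p$, the quantity that matters at time $t$ is
\[
\bI^u_t:=(I^u_{t},I^u_{t-\theta_1},\ldots,I^u_{t-\theta_p}).
\]
The simplest problem of this kind has the value
\begin{equation}\label{eq:intro}
V(\delta)=\sup_u\E\Big[\int_0^\infty e^{-\rho t}f(t,\bI^u_t)dt-\delta\sum_{j\geq1}e^{-\rho\tau_j}\Big],
\end{equation}
where $f$ is a given random field and $\delta$ is the cost of an intervention. More generally, $\bI^u$ may drive a stochastic functional differential equation (SFDE).

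The Markovian theory of impulse control is presented in \cite{BL}, and non-Markovian problems were solved by means of Snell envelopes in \cite{DHH}. Execution delays are treated in \cite{BP,HH}, among others. Motivated by the flow times between hydropower plants, Perninge \cite{PerSwitch} studied switching with memory. In \cite{Per}, which is our starting point, he considered existence of optimal impulse controls for L\'evy driven SFDEs with partial information and an infinite or random horizon (see also \cite{JP}). The construction in \cite{Per} rests on a positive lower bound for the cost, and its estimates degenerate with that bound. This leaves open what the controls and the value converge to when the cost vanishes, and how fast.

Without delays the limits are the classical relaxed controls \cite{Warga}, and quantitative results can be found in \cite{SBD,CRT}. With delays, the limits of $\bI^u$ are processes of probability measures on $U^{p+1}$. To say which processes occur is an old problem, already for deterministic systems. Rosenblueth and Vinter \cite{RV} showed that the obvious consistency conditions on the marginals are insufficient, and settled the case of commensurate delays. For arbitrary delays, Warga and Zhu \cite{WZ} obtained an implicit description through the linear inequalities that hold for all ordinary controls. The search for a concrete description is taken up in \cite{RWZ}. We know of no such description for incommensurate delays, and of no rate of convergence in that case.

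Our approach is to regard the delays as generators of a lattice. The group $\Lambda=\Z\theta_1+\cdots+\Z\theta_p$ is isomorphic to $\Z^d$ for some $d\leq p$. On each coset $t+\Lambda$ the input is a configuration of a $d$-dimensional lattice system, and the running reward is a finite range interaction. The cost ties together sites that are close in time, although they may be far apart in the lattice. This leads to four results.

First, for all delays and every filtration satisfying the usual conditions, the relaxed controls are the marginals of causal, translation consistent random fields on $\Lambda$ (Theorem~\ref{thm:relax}).

Second, if $U$ is not a singleton, then $\Lambda$ can be replaced by a finite subset on every bounded horizon exactly when $d=1$, or $d=2$ and the filtration is constant (Theorem~\ref{thm:window}). Thus the deterministic problem with two incommensurate delays has a finite description, and the arrival of a single bit of information destroys it.

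Third, we determine the worst-case order of $V(0)-V(\delta)$. Let $\|\lambda\|$ be the least number of steps $\pm\theta_i$ that sum to $\lambda$, and put
\begin{equation}\label{eq:L}
L(\delta):=\min_{\lambda\in\Lambda\setminus\{0\}}\Big(\|\lambda\|+\frac{|\lambda|}{\delta}\Big).
\end{equation}
This is the length of the shortest loop that moves away from a time point by delays and returns along the time axis. For \eqref{eq:intro} with $d\geq2$ and $f$ bounded and H\"older continuous of order $1/(d-1)$ in time, in an averaged sense, the order is $1/L(\delta)$ (Theorem~\ref{thm:rate}). For SFDEs with bounded Lipschitz coefficients, uncontrolled noise and a large discount rate, it is $\max\{1/L(\delta),\delta^{1/(d+2)}\}$ (Theorem~\ref{thm:SFDErate}). In the latter result the worst case is taken over all state dimensions and input sets. For almost all delays $L(\delta)=\delta^{-1/d+o(1)}$, so each independent delay slows the convergence down.

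Fourth, for deterministic time-homogeneous problems with finitely many inputs, it is undecidable whether $V(0)=0$ as soon as $d\geq2$. On a finite horizon of length at least $2\theta_p$ the same holds when $d\geq3$ (Theorem~\ref{thm:undec}).

Several of our tools come from other fields. Lemma~\ref{lem:partition} is a quantitative form of the Rokhlin lemma \cite{OW}, proved with a random priority partition in the spirit of \cite{CKR}. That marginals can be glued along a chain, but not around a cycle, goes back to Vorob'ev \cite{Vor}. Undecidability is obtained from Berger's theorem \cite{Berger}, which has been used in a similar way for marginals of stationary random fields \cite{Piv,CGHU}.

Section~\ref{sec:prel} formulates the problem and constructs the random partition used throughout. Section~\ref{sec:relax} describes the relaxed controls. Section~\ref{sec:cost} gives the rate and the undecidability result for \eqref{eq:intro}, and Section~\ref{sec:SFDE} treats SFDEs.

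\section{Preliminaries}\label{sec:prel}
We work on a complete probability space $(\Omega,\mcG,\Prob)$. The operator observes a complete, right-continuous filtration $\bbF=(\mcF_t)_{t\geq0}$, and we set $\mcF_t:=\mcF_0$ for $t<0$. We call $\bbF$ \emph{constant} if $\mcF_t=\mcF_0$ for all $t$, and \emph{trivial} if, in addition, all events in $\mcF_0$ have probability $0$ or $1$. We fix $\rho>0$ and the delays, with $p\geq1$, and use the following notation:
\begin{itemize}
\item $U$ is a compact subset of a Euclidean space and $b_*\in U$ is the initial input.
\item $\mcU$ is the set of all $u=(\tau_j,\beta_j)_{j\geq1}$, where $(\tau_j)$ is a non-decreasing sequence of $[0,\infty]$-valued $\bbF$-stopping times tending to infinity and $\beta_j$ is $U$-valued and $\mcF_{\tau_j}$-measurable.
\item $I^u_t:=b_*$ for $t<\tau_1$ and $I^u_t:=\beta_j$ for $\tau_j\leq t<\tau_{j+1}$. We write $N(u):=\sum_je^{-\rho\tau_j}$.
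\item $e_1,\ldots,e_d$ is a basis of $\Lambda$ and $Q_n:=\{\sum_im_ie_i:m_i\in\{0,\ldots,n-1\}\}$. The word length $\|\lambda\|$ is comparable to the maximum norm of the coordinates of $\lambda$ in this basis.
\item $\Theta:=\{-\theta_0,\ldots,-\theta_p\}$, and we identify $U^\Theta$ with $U^{p+1}$.
\item A set is \emph{$h$-separated} if its points are at distance at least $h$ from each other. We write $|\cdot|$ also for Lebesgue measure, and $\#$ for cardinality.
\end{itemize}
The letters $c$ and $C$ denote positive constants that depend only on the delays, on $\rho$ and, where it appears, on the bound $K$.

\subsection{Problem formulation}
Given a reward functional $J$ on $\mcU$, we let
\[
V(\delta):=\sup_{u\in\mcU}\{J(u)-\delta\E[N(u)]\}\quad\text{for }\delta\in(0,1],\qquad V(0):=\sup_{u\in\mcU}J(u).
\]
Up to Section~\ref{sec:SFDE} the reward is \emph{exogenous}, by which we mean that
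\begin{equation}\label{eq:J}
J(u)=\E\Big[\int_0^\infty e^{-\rho t}f(t,\bI^u_t)dt\Big],
\end{equation}
where $f:\Omega\times\R_+\times U^{p+1}\to[-K,K]$ is measurable and continuous in its last argument. It need not be adapted. Since discarding all but the first $k$ interventions leaves the input unchanged before $\tau_{k+1}$, we have $V(\delta)\nearrow V(0)$ as $\delta\searrow0$.

\medskip
\noindent\textbf{Problem 1.} Describe the limits of the processes $\bI^u$, $u\in\mcU$, and find the order of $V(0)-V(\delta)$.

\subsection{The shortest loop}
Balls for the word length are finite. Hence the minimum in \eqref{eq:L} is attained, and $L(\delta)\to\infty$ as $\delta\to0$.

\begin{lem}\label{lem:L}
\begin{enumerate}[a)]
\item $L(\delta)\leq C\delta^{-1/d}$.
\item There is a $c_0>0$, depending only on the delays, such that if $1\leq n\leq c_0L(\delta)$ and $h=\delta n$, then $h\leq1\wedge\theta_p$ and $Q_n$ is $h$-separated.
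\end{enumerate}
\end{lem}

\noindent\emph{Proof.} The $n^d$ points of $Q_n$ lie in an interval of length $Cn$, and their differences have word length at most $Cn$. For $n\geq2$ two of them are within $Cn^{1-d}$ of each other, and $n=\lceil2\delta^{-1/d}\rceil$ gives a). In b) we have $h\leq c_0\delta L(\delta)\leq c_0(1+\theta_1)$. Moreover, two points of $Q_n$ at distance less than $h$ would give $L(\delta)\leq(C+1)n$, which is impossible for small $c_0$.\qed

\begin{rem}\label{rem:dioph}
If $|\lambda|\,\|\lambda\|^{\tau}$ is bounded away from zero on $\Lambda\setminus\{0\}$, then $L(\delta)$ is at least a constant times $\delta^{-1/(1+\tau)}$. By the Borel--Cantelli lemma, almost all delays have $d=p$ and satisfy this for every $\tau>d-1$. For such delays $L(\delta)=\delta^{-1/d+o(1)}$. For $\theta_i=2^{(i-1)/p}$ one can take $\tau=d-1$, since a non-zero algebraic integer has norm of modulus at least one. At the other extreme, for two delays whose ratio is a suitable Liouville number, $L(\delta)$ grows as slowly as we please along a subsequence. See \cite{Schmidt} for background.
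\end{rem}

\subsection{Young measures}
Let $E$ be a compact metric space and $\mcP(E)$ the set of probability measures on $E$. A \emph{Young measure} on $E$ is a measurable map $\mu:\Omega\times\R\to\mcP(E)$, considered up to $\Prob\otimes dt$-null sets. A \emph{test integrand} is a measurable function $g(\omega,t,y)$ that is continuous in $y\in E$ and satisfies $|g|\leq w(t)$ for some deterministic, bounded and integrable $w$. We set
\[
\langle g,\mu\rangle:=\int_\R\int_Eg(t,y)\mu_t(dy)dt.
\]
The Young measures form a compact Hausdorff space in the topology generated by the maps $\mu\mapsto\E\langle g,\mu\rangle$ (see \cite{CRV}).

\begin{defn}
For $u\in\mcU$, let $\sigma^u_t$ be the point mass at $\bI^u_t$. The set $\mcR$ of \emph{relaxed controls} is the closure of $\{\sigma^u:u\in\mcU\}$ among the Young measures on $U^{\Theta}$.
\end{defn}

We also need the following form of the disintegration theorem (Proposition 7.27 in \cite{BS} combined with Lemma 3.22 in \cite{Kal}).

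\begin{thm}[Sequential sampling]\label{thm:sampling}
For compact metric spaces $E$ and $E'$ there is a Borel map $\Gamma:\mcP(E\times E')\times E\times[0,1]\to E'$ with the following property. If the law of $Y$ is the first marginal of $m$, and $\xi$ is uniform and independent of $Y$, then $(Y,\Gamma(m,Y,\xi))$ has law $m$.
\end{thm}

\subsection{A random partition of the time axis}
When $d\geq2$, no discrete grid is invariant under the delays. The next lemma provides a random substitute. It is defined on an auxiliary probability space, whose expectation we denote by $\hE$.

\begin{lem}\label{lem:partition}
Let $h\in(0,1]$ and suppose that $Q_n$ is $h$-separated. There are random maps $\pi:\R\to Q_n$ and $\zeta:\R\to[0,h)$ with the following properties.
\begin{enumerate}[a)]
\item For each $t$, $\zeta(t)$ is uniformly distributed.
\item Call $t$ \emph{good} if $\pi(t-\theta_i)=\pi(t)-\theta_i$ and $\zeta(t-\theta_i)=\zeta(t)$ for all $i$. Each $t$ is good with probability at least $1-C/n$.
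\item Both $\pi$ and $t\mapsto t-\zeta(t)$ are right-continuous step functions. The expected number of jumps of the latter in $(s,t]$ is at most $2(t-s)/h$.
\item If $Z_t$ is a measurable function of $t$ and $(\zeta(t-\theta_i))_{i=0}^p$ with values in the unit ball of a Euclidean space, then
\[
\hE\Big|\int_0^T(Z_t-\hE Z_t)dt\Big|^2\leq C(1+T)^2n^{d-1}h.
\]
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} The set $H:=Q_n+[0,h)$ is a disjoint union of $n^d$ intervals. Take a Poisson process of unit intensity on $\R\times\R_+$. Above any set of positive finite measure it has a lowest point, whose first coordinate is uniform on that set. Let $S(t)$ be the first coordinate of the lowest point above $t-H$, and define $\pi$ and $\zeta$ by
\[
t=S(t)+\pi(t)+\zeta(t),\qquad\pi(t)\in Q_n,\quad\zeta(t)\in[0,h).
\]
Then a) is immediate.

For b), let $Q^+$ and $Q^-$ be the union and the intersection of the sets $Q_n+\theta_i$, $0\leq i\leq p$, and put $H^\pm:=Q^\pm+[0,h)$. If the lowest point above $t-H^+$ lies above $t-H^-$, then $S(t-\theta_i)=S(t)$ and $\pi(t)-\theta_i\in Q_n$ for all $i$, so that $t$ is good. It remains to note that $|H^+\setminus H^-|\leq Cn^{d-1}h$ while $|H^+|\geq n^dh$.

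For c), note that almost surely every compact interval is covered by the interiors of finitely many sets $s+H$, with $s$ the first coordinate of a Poisson point. Only finitely many lower points can compete on that interval, so $(S,\pi)$ is a right-continuous step function. For $\varepsilon<h$ it takes the same value at $t$ and $t+\varepsilon$ if the lowest point above $t-(Q_n+[-\varepsilon,h))$ lies above $t-(Q_n+[0,h-\varepsilon))$. This fails with probability at most $2\varepsilon/h$. As $t-\zeta(t)=S(t)+\pi(t)$, the bound follows by summing over finer and finer partitions and using Fatou's lemma.

For d), observe that $Z_t$ depends only on the points above $H_t:=t-H^+$. Replace these points by an independent copy, and let $\tilde Z_{t'}$ be computed from the new configuration. Then $\tilde Z_{t'}$ is independent of $Z_t$ and has the law of $Z_{t'}$. It equals $Z_{t'}$ unless, for some $i$ and in one of the two configurations, the lowest point above $t'-\theta_i-H$ lies above $H_t$. Therefore
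\[
\big|\hE[Z_t\cdot Z_{t'}]-\hE Z_t\cdot\hE Z_{t'}\big|=\big|\hE[Z_t\cdot(Z_{t'}-\tilde Z_{t'})]\big|\leq4(p+1)|H_t\cap H_{t'}|/|H|.
\]
By fixing $d-1$ coordinates we see that an interval of length $1+T$ contains at most $C(1+T)n^{d-1}$ points of $Q_n$. Hence
\[
\int_0^T|H_t\cap H_{t'}|dt'=\int_{H_t}|(x+H^+)\cap[0,T]|dx\leq C|H|(1+T)n^{d-1}h,
\]
and integration over $t$ gives d).\qed

\section{Relaxed controls}\label{sec:relax}
A \emph{window} is a set $F$ with $\Theta\subset F\subset\Lambda$. In the next definition, the coordinate $y_\lambda$ under $\mu_t$ represents the input at time $t+\lambda$.

\begin{defn}\label{def:field}
An \emph{$F$-field} is a Young measure $\mu$ on $U^F$ such that, for almost every $t$, the following hold (the first two $\Prob$-a.s.):
\begin{enumerate}[(i)]
\item If $\lambda\in F$ and $t+\lambda<0$, then $\mu_t(y_\lambda=b_*)=1$.
\item For each $\lambda\in\Lambda$, with $B:=F\cap(F-\lambda)$, the law of $(y_{\kappa+\lambda})_{\kappa\in B}$ under $\mu_t$ equals the law of $(y_\kappa)_{\kappa\in B}$ under $\mu_{t+\lambda}$.
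\item For each $\lambda\in F$, the marginal of $\mu_t$ on $\{\kappa\in F:\kappa\leq\lambda\}$ is $\mcF_{t+\lambda}$-measurable.
\end{enumerate}
We let $\mcR_F$ be the set of $\Theta$-marginals of $F$-fields.
\end{defn}

\subsection{A characterization}
\begin{thm}\label{thm:relax}
We have $\mcR=\mcR_\Lambda=\bigcap_F\mcR_F$, where $F$ ranges over the finite windows. Moreover, if $\sigma\in\mcR_{Q_n\cup\Theta}$ and $g$ is a finite vector of test integrands with $|g|\leq w$, then
\begin{equation}\label{eq:approx}
\inf_{u\in\mcU}\E\big|\langle g,\sigma^u-\sigma\rangle\big|\leq\frac Cn\int_\R w(t)dt.
\end{equation}
\end{thm}

\noindent\emph{Proof.} Step 1 shows that $\mcR\subset\mcR_\Lambda$. Steps 2 and 3 prove \eqref{eq:approx}, which implies that $\bigcap_F\mcR_F\subset\mcR$. Since $\mcR_\Lambda\subset\mcR_F$ for every window, this suffices.

\medskip
\noindent\textbf{Step 1.} Let $F$ be any window. Each $u\in\mcU$ defines an $F$-field, namely the point mass at $(I^u_{t+\lambda})_{\lambda\in F}$. Conditions (i) and (ii) are identities between expectations of test integrands, so they are closed. Condition (iii) says that, for continuous $\chi$ depending only on the sites $\kappa\leq\lambda$, the process $Z_t=\int\chi\,d\mu_t$ is $\mcF_{t+\lambda}$-measurable for almost every $t$. Such processes form a closed, and hence weakly closed, subspace of $L^2(\Prob\otimes e^{-|t|}dt)$. So the $F$-fields form a compact set. Thus $\mcR_F$ is compact and contains $\mcR$.

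\medskip
\noindent\textbf{Step 2.} Let $\sigma$ be the marginal of a $(Q_n\cup\Theta)$-field $\mu$. Apply Lemma~\ref{lem:partition} with any small enough $h$, and fix a realization for which the integral of $w$ over the times that are not good is at most $(C/n)\int w$.

Put $q:=n^d$. Applying Theorem~\ref{thm:sampling} to the sites of $Q_n$ in increasing order, we obtain measurable maps $Y_\lambda(\omega,s,\xi)$, $\lambda\in Q_n$, with two properties. When $\xi$ is uniform on $[0,1]^q$, their joint law is the $Q_n$-marginal of $\mu_s(\omega)$. Also, $Y_\lambda$ is a Borel function of $\xi$ and of the marginal of $\mu_s$ on the sites $\kappa\leq\lambda$.

Let $(\xi^l)_{l\in\Z}$ be independent and uniform on $[0,1]^q$, let $M\geq1$ and put $r(t):=t-\pi(t)$. Define
\[
\alpha_t:=Y_{\pi(t)}\big(\omega,r(t),\xi^{\lfloor Mr(t)\rfloor}\big)\quad\text{for }t\geq0,
\]
and $\alpha_t:=b_*$ for $t<0$. By (i), the displayed formula is also valid almost everywhere for $t<0$. Here and below we use that $r$ is a piecewise translation, so that preimages of null sets are null. By (iii), for fixed $(\xi^l)$ the variable $\alpha_t$ is $\mcF_t$-measurable for almost every $t$.

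If $t$ is good, then $r(t-\theta_i)=r(t)$ for all $i$. For fixed $\omega$, the vector $\boldsymbol\alpha_t:=(\alpha_{t-\theta_i})_{i=0}^p$ is then a function of a single $\xi^l$, and by (ii) its law is $\sigma_t$ for almost all such $(\omega,t)$. Hence
\[
\int_{\{t\text{ good}\}}\Big(g(t,\boldsymbol\alpha_t)-\int g(t,\bb)\sigma_t(d\bb)\Big)dt
\]
is a sum over $l$ of independent centered terms. These are integrals over disjoint sets of measure at most $q/M$, so the sum has second moment at most $(q/M)\|w\|_\infty\int w$. Taking $M$ large and fixing a suitable realization of $(\xi^l)$, we get
\[
\E\Big|\int_\R g(t,\boldsymbol\alpha_t)dt-\langle g,\sigma\rangle\Big|\leq\frac Cn\int_\R w(t)dt.
\]

\noindent\textbf{Step 3.} For almost every $x\in[0,\varepsilon)$, the process $I_t:=\alpha_{x+\varepsilon\lfloor(t-x)/\varepsilon\rfloor}$ is the input of a control in $\mcU$. By continuity of translations in $L^1$, the average over $x$ of $\E\int e^{-|t|}|I_t-\alpha_t|dt$ tends to zero with $\varepsilon$. So $\alpha$ is a limit in measure of inputs of impulse controls, and \eqref{eq:approx} follows by dominated convergence.\qed

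\medskip
The functional \eqref{eq:J} extends continuously to Young measures by $J(\sigma):=\E\langle e^{-\rho t}\ett_{[t\geq0]}f,\sigma\rangle$. Theorem~\ref{thm:relax} and compactness now give:

\begin{cor}\label{cor:value}
For an exogenous reward, $V(0)=\max_{\mcR_\Lambda}J$ and $0\leq\max_{\mcR_{Q_n\cup\Theta}}J-V(0)\leq C/n$.
\end{cor}

\subsection{When a finite window suffices}
We say that a window $F$ is \emph{exact on $[0,T]$} if $\mcR_F$ and $\mcR$ have the same restrictions to that time interval. For $d=1$ and a trivial filtration, the positive part of the next theorem is essentially the relaxation of \cite{RV}.

\begin{thm}\label{thm:window}
If $d=1$, or if $d=2$ and $\bbF$ is constant, then for every $T<\infty$ some finite window is exact on $[0,T]$. In all other cases, provided that $U$ has at least two points, there is a $T<\infty$ such that no finite window is exact on $[0,T]$.
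\end{thm}

\noindent\emph{Proof.} Step 1 proves the positive part by gluing marginals. In Steps 2 and 3 we construct constraints that can be met within each window but not globally.

\medskip
\noindent\textbf{Step 1.} Let $\chi:\Lambda\to\Z$ be zero if $d=1$ and the first coordinate if $d=2$. With $r:=2\max_i|\chi(\theta_i)|$, the window
\[
F:=\{\lambda\in\Lambda:|\lambda|\leq T+\theta_p,\ |\chi(\lambda)|\leq r\}
\]
is finite. Let $\mu$ be an $F$-field. As $\Lambda$ is countable, (i) and (ii) hold outside a null set that is invariant under time shifts in $\Lambda$. Fix $(\omega,t)$ outside this set. If $B\subset\Lambda$ satisfies $B-B\subset F$ and $\lambda\in B$, then the marginal of $\mu_{t+\lambda}$ on $B-\lambda$ defines a law $m_B$ on $U^B$. By (ii) it does not depend on $\lambda$, and these laws are consistent under restriction.

Consider the finite columns $D_j:=\{\lambda:\chi(\lambda)=j,\ t+\lambda\in[-\theta_p,T]\}$ and the blocks $B_j:=D_j\cup\cdots\cup D_{j+r}$. Then $B_j-B_j\subset F$. There is a unique law with marginals $m_{B_j}$, $j\in\Z$, under which the columns form a Markov chain of order $r$. It is obtained by adjoining each column according to its conditional law given the $r$ previous ones. Set all remaining coordinates equal to $b_*$ and call the result $\bar\mu_t\in\mcP(U^\Lambda)$.

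By Theorem~\ref{thm:sampling}, $\bar\mu_t$ is a measurable function of $t$ and $(\mu_{t+\lambda})_{\lambda\in\Lambda}$. It satisfies (i), and it satisfies (ii) by uniqueness. If $\bbF$ is constant, then all $\mu_{t+\lambda}$ are $\mcF_0$-measurable, and (iii) follows. If $d=1$, then the marginal of $\bar\mu_t$ on the sites $\kappa\leq\lambda$ is determined by $m_B$ with $B=D_0\cap(-\infty,\lambda]$. When $B$ is non-empty, this is a marginal of $\mu_{t+\max B}$ on non-positive sites, and (iii) follows again.

Thus $\bar\mu$ is a $\Lambda$-field. For $t\in[0,T]$ the set $\Theta$ lies in a block, so $\bar\mu_t$ and $\mu_t$ have the same $\Theta$-marginal. By Theorem~\ref{thm:relax}, $F$ is exact.

\medskip
\noindent\textbf{Step 2.} Now let $F$ be any finite window. We construct vertices $\lambda_0,\ldots,\lambda_k\in\Lambda\cap(0,T-\theta_p)$, with $T$ independent of $F$, such that each edge $(\lambda_{j-1},\lambda_j)$ is a step $\pm\theta_i$ and carries a sign $z_j$. A set $B$ of vertices is called \emph{small} if $B-B\subset F-F$. For each small $B$ we define a law $m_B$ on $\{-1,1\}^B$.

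\emph{Case A: $d\geq3$.} Choose rationally independent delays $\vartheta_1,\vartheta_2<\vartheta$. Start at $\lambda_0=\vartheta$ and follow the boundary of a square of side $M$ in the coordinates of $\vartheta_1$ and $\vartheta_2$. After each step, insert a step $\pm\vartheta$ if this is needed to return to $[\vartheta,2\vartheta)$. This gives a simple cycle, with $\lambda_k=\lambda_0$ and $k\geq4M$, inside $(0,3\theta_p)$. We take $T=4\theta_p$. One edge gets the sign $-1$ and the others get $+1$.

Two vertices in a small set project to points of the square within $\ell^1$-distance $R$, where $R$ depends only on $F$. For $M>2R+1$ they are joined by an arc with at most $2R+1$ edges. So every small set lies in an arc with fewer than $k/2$ edges. Under $m_B$, let one vertex take a uniform sign, and let the product of the values at any two vertices be the product of the $z_j$ along the shorter arc between them. This is well defined because all these arcs lie in one arc with fewer than $k/2$ edges.

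\emph{Case B: $d=2$ and $\bbF$ is not constant.} By right-continuity, there are $0<t_1<t_2$ and a $\{-1,1\}$-valued random variable $z$ that is $\mcF_{t_2}$-measurable but not $\mcF_{t_1}$-measurable. Choose rationally independent delays $\vartheta_1<\vartheta$. Let $R$ bound the moduli of the $\vartheta_1$-coordinates of the elements of $(F-F)\cap(\Z\vartheta_1+\Z\vartheta)$. The group $\Z\vartheta_1+\Z\vartheta$ is dense, so it has two points $\lambda_0,\lambda_k\in(0,t_1)$ such that the $\vartheta_1$-coordinate of the second exceeds that of the first by more than $2R+4$.

Climb from $\lambda_0$ to $[t_2,t_2+\vartheta)$ by steps $\vartheta$. Then travel by steps $\vartheta_1$, each followed by a step $-\vartheta$ when needed to return to that interval, and finally descend to $\lambda_k$ by steps $-\vartheta$. This is a simple path, and we take $T=t_2+3\theta_p$. A middle $\vartheta_1$-step gets the sign $z$ and all other edges get $+1$. Define $m_B$ by propagating a uniform sign along the path. It depends on $\omega$ only through $z$, and only if $B$ has vertices on both sides of the middle edge. For a small $B$, such vertices belong to the travelling part and are at least $t_2$.

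In both cases the laws $m_B$ are consistent under restriction, and the product of the values at the ends of the $j$th edge is $z_j$.

\medskip
\noindent\textbf{Step 3.} Choose distinct points $b^+,b^-\in U$, which we identify with $\pm1$, and a continuous $v:U\to[-1,1]$ with $v(b^\pm)=\pm1$. Take $\ell\in(0,\theta_p)$ smaller than the modulus of every non-zero number $\kappa-\kappa'-\lambda_j+\lambda_{j'}$ with $\kappa,\kappa'\in F$. In Case B we also require that $\lambda_0+\ell,\lambda_k+\ell<t_1$.

A time $x+\lambda_j$ with $x\in[0,\ell)$ is called \emph{active}. By the choice of $\ell$, all active times in a set $t+F$ have the same $x$, and their vertices form a small set $B$. Under $\mu_t$, let the active coordinates have law $m_B$ and let the others equal $b_*$. The law of any group of coordinates then depends only on the times they represent, which gives (ii). Conditions (i) and (iii) follow from Step 2. So $\mu$ is an $F$-field.

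There is a test integrand $g$, vanishing outside $[0,T]$, such that
\[
\langle g,\sigma^u\rangle=\int_0^\ell\sum_{j=1}^kz_j\,v(I^u_{x+\lambda_{j-1}})\,v(I^u_{x+\lambda_j})\,dx.
\]
Namely, an edge of length $\theta_i$ contributes $z_jv(y_0)v(y_{-\theta_i})$ at the times $(\lambda_{j-1}\vee\lambda_j)+[0,\ell)$. The $\Theta$-marginal $\sigma$ of $\mu$ has $\E\langle g,\sigma\rangle=k\ell$.

On the other hand, on a cycle with $k$ edges whose signs have product $-1$,
\[
\sum_jz_jv_{j-1}v_j\leq k-2\qquad\text{for all }v_j\in[-1,1].
\]
Indeed, the sum is affine in each variable, and at a corner of the cube at least one term is $-1$. In Case A we get $\E\langle g,\sigma^u\rangle\leq(k-2)\ell$. In Case B we close the path by an edge with sign $-z$ and get $\sum_jz_jv_{j-1}v_j\leq k-1+zv_0v_k$. The inputs at the two ends are $\mcF_{t_1}$-measurable, so
\[
\E\langle g,\sigma^u\rangle\leq\big(k-1+\E\big|\E[z|\mcF_{t_1}]\big|\big)\ell<k\ell.
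\]
Both bounds are uniform in $u$ and extend to $\mcR$. Hence $F$ is not exact on $[0,T]$.\qed

\section{The small-cost limit}\label{sec:cost}
\subsection{Sample and hold}
Our upper bounds come from sampling a given input according to Lemma~\ref{lem:partition}.

\begin{lem}\label{lem:hold}
Let $1\leq n\leq c_0L(\delta)$, $h=\delta n$ and $u\in\mcU$. For almost every realization of $\zeta$ there is a $u'\in\mcU$, with deterministic intervention times, such that $I^{u'}_t=I^u_{t-\zeta(t)}$. Moreover, $\delta\hE[N(u')]\leq C/n$.

Let $G:\R_+\times U^{p+1}\to\R^k$ be measurable, continuous in $\bb$ and bounded by $1$. For fixed $\omega$, put
\[
D_T:=\int_0^T\big(G(t,\bI^{u'}_t)-G(t,\bI^u_t)\big)dt,\qquad w_G(t,x):=\sup_\bb|G(t+x,\bb)-G(t,\bb)|.
\]
Then
\begin{align}
|\hE D_T|&\leq\frac{CT}n+2h+\frac1h\int_0^h\int_0^Tw_G(t,x)\,dt\,dx,\label{eq:bias}\\
\hE|D_T-\hE D_T|^2&\leq C(1+T)^2n^{d-1}h.\label{eq:var}
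\end{align}
\end{lem}

\noindent\emph{Proof.} Lemma~\ref{lem:partition} applies by Lemma~\ref{lem:L}.b). Let $u'$ intervene at the jump times of $t-\zeta(t)$ in $\R_+$. It is admissible since $t-\zeta(t)\leq t$, and Lemma~\ref{lem:partition}.c) gives $\hE[N(u')]\leq C/h$.

At good times $\bI^{u'}_t=\bI^u_{t-\zeta(t)}$. By parts a) and b) of that lemma,
\[
\Big|\hE G(t,\bI^{u'}_t)-\frac1h\int_0^hG(t,\bI^u_{t-x})dx\Big|\leq\frac Cn.
\]
Furthermore, $\int_0^TG(t,\bI^u_{t-x})dt$ differs from $\int_0^TG(t+x,\bI^u_t)dt$ by at most $2x$. This proves \eqref{eq:bias}, and \eqref{eq:var} is part d).\qed

\subsection{Matching rules}
The lower bounds and the undecidability result use one family of examples.

\begin{defn}
A \emph{rule} is a non-empty finite set $A$ with relations $E_1,\ldots,E_p\subset A\times A$. A \emph{solution} is a map $W:\Lambda\to A$ with $(W(\lambda-\theta_i),W(\lambda))\in E_i$ for all $\lambda$ and $i$.

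Given a rule, we take $U=A\cup\{b_*\}$ with $b_*\notin A$. A vector $\bb=(b_0,\ldots,b_p)$ is \emph{legal} if $b_0\in A$ and, for each $i\geq1$, either $b_i=b_*$ or $(b_i,b_0)\in E_i$. We let $\psi$ be the indicator of the vectors that are not legal, and call a time $t\geq0$ legal if $\bI^u_t$ is legal.
\end{defn}

Note that $(I^u_{t-\theta_i},I^u_t)\in E_i$ whenever both $t$ and $t-\theta_i$ are legal.

\begin{lem}\label{lem:rule}
For $f=-\psi$ we have $V(0)=0$ if and only if the rule has a solution.
\end{lem}

\noindent\emph{Proof.} Given a solution $W$, use the input $W(\pi(t))$ for $t\geq0$. All good times $t\geq0$ are legal, so $V(0)\geq-C/n$ for every $n$.

If there is no solution, then by compactness there is a finite $B\subset\Lambda$ on which the relations cannot all be met. After a translation, $B\subset\R_+$. For every input and every $t\in[0,1]$, some time in $t+B$ is illegal. So the illegal times in $[0,1+\max B]$ have measure at least $1/\#B$, and $V(0)<0$.\qed

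\medskip
The next lemma is a pathwise statement. We write $\mcE(u):=\int_0^\infty e^{-\rho t}\psi(\bI^u_t)dt+\delta N(u)$.

\begin{lem}\label{lem:loop}
Let $\lambda\in\Lambda$ and $x\in\R$ satisfy $|\lambda|,|x|\leq\theta_p$. For all $t\in[2\theta_p,3\theta_p]$ outside a set of measure at most $C(1+\|\lambda\|+|x|/\delta)\mcE(u)$, the following hold: $t$ is joined to $t+\lambda$ by a chain of legal times with steps $\pm\theta_i$, and $I^u_{t+\lambda+x}=I^u_{t+\lambda}$.
\end{lem}

\noindent\emph{Proof.} Write $\lambda$ as a sum of $\|\lambda\|$ steps. As long as steps of both signs remain, take a negative one if the partial sum is positive and a positive one otherwise. The remaining steps lead monotonically to $\lambda$. All partial sums then lie in $[-\theta_p,\theta_p]$.

In $[0,5\theta_p]$ the illegal times have measure at most $C\mcE(u)$, and there are at most $C\mcE(u)/\delta$ interventions. Each of the $1+\|\lambda\|$ points of the chain therefore excludes a set of $t$ of measure at most $C\mcE(u)$. Each intervention excludes a set of measure at most $|x|$.\qed

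\subsection{The rate of convergence}
\begin{thm}\label{thm:rate}
\begin{enumerate}[a)]
\item Let $d\geq2$ and suppose that the exogenous reward satisfies
\begin{equation}\label{eq:holder}
\E\Big[\int_0^\infty e^{-\rho t}w_f(t,x)dt\Big]\leq Kx^{1/(d-1)},\qquad0\leq x\leq1.
\end{equation}
Then $V(0)-V(\delta)\leq C/L(\delta)$ for all $\delta\in(0,1]$.
\item For any delays there is a deterministic, time-homogeneous reward with $|f|\leq1$ and $\#U=2^d+1$ such that $V(0)-V(\delta)\geq c/L(\delta)$ for all $\delta\in(0,1]$ and every $\bbF$.
\end{enumerate}
\end{thm}

\noindent\emph{Proof.} In a) we may assume that $c_0L(\delta)\geq1$, since $V(0)-V(\delta)\leq2K/\rho$. Apply Lemma~\ref{lem:hold} with $n=\lfloor c_0L(\delta)\rfloor$ and $G=f/K$. Integration by parts gives $J(u')-J(u)=K\rho\,\E\int_0^\infty e^{-\rho T}D_T\,dT$. By \eqref{eq:bias} and \eqref{eq:holder},
\[
V(\delta)\geq\hE[J(u')-\delta N(u')]\geq J(u)-C\big(n^{-1}+h+h^{1/(d-1)}\big).
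\]
The $n^d$ disjoint intervals that make up $Q_n+[0,h)$ lie in an interval of length $Cn$. Hence $h\leq Cn^{1-d}$, and the error is at most $C/n$. Taking the supremum over $u$ proves a).

For b), take $A=\Lambda/2\Lambda$ and $E_i=\{(y,y+[\theta_i]):y\in A\}$, where $[\lambda]$ is the class of $\lambda$. The map $\lambda\mapsto[\lambda]$ is a solution, so $V(0)=0$ for $f=-\psi$.

Comparison with $\theta_1$ shows that a minimizer in \eqref{eq:L} has modulus at most $\theta_1$. Divide it by the largest possible power of two within $\Lambda$. This does not increase the moduli of its coordinates, so we obtain a $\lambda\notin2\Lambda$ with $|\lambda|\leq\theta_p$ and $\|\lambda\|+|\lambda|/\delta\leq CL(\delta)$. Apply Lemma~\ref{lem:loop} with $x=-\lambda$. At a non-exceptional $t$ we would have both $I^u_{t+\lambda}=I^u_t+[\lambda]$ and $I^u_{t+\lambda}=I^u_t$, which is impossible. Thus $\theta_p\leq CL(\delta)\mcE(u)$ along every path, and $V(\delta)\leq-c/L(\delta)$.\qed

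\begin{rem}
Part a) covers random horizons. If $f$ satisfies \eqref{eq:holder} and $\eta$ is any random time, observed or not, then $\ett_{[t<\eta]}f$ satisfies \eqref{eq:holder} with $2K$ in place of $K$.
\end{rem}

\subsection{Undecidability}
A \emph{Wang tile} is a unit square with colored sides. A tiling places translated tiles on $\Z^2$ so that adjacent colors agree. Berger's theorem \cite{Berger} states that no algorithm decides whether a given finite set of Wang tiles admits a tiling.

\begin{thm}\label{thm:undec}
Fix the delays, $\rho$ and a horizon $T\in(0,\infty]$. Consider the problem of deciding, given a rule, whether $V(0)=0$ for the reward $f=-\ett_{[t<T]}\psi$.
\begin{enumerate}[a)]
\item If $T=\infty$, the problem is decidable if and only if $d=1$.
\item If $2\theta_p\leq T<\infty$ and $d\geq3$, the problem is undecidable.
\end{enumerate}
\end{thm}

\noindent\emph{Proof.} For a) we use Lemma~\ref{lem:rule}. If $d=1$, a solution is a bi-infinite word that avoids finitely many blocks. Such a word exists exactly when the finite graph of allowed blocks has a cycle, which is decidable. If $d\geq2$, let $A$ be a set of Wang tiles. Assign the horizontal and vertical matching relations to two rationally independent delays, and assign $A\times A$ to the other delays. A solution amounts to a tiling on each coset of the group generated by the two delays, so Berger's theorem applies.

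For b), choose rationally independent delays $\vartheta_1,\vartheta_2<\vartheta$. Assign the matching relations to $\vartheta_1$ and $\vartheta_2$, equality to $\vartheta$, and $A\times A$ to the others. If a tiling exists, then the rule has a solution, and $V(0)=0$ as before.

Otherwise, by compactness, some $M\times M$ square cannot be tiled. For $t\in[0,\vartheta)$ and $m$ in this square, let $t_m\in[0,\vartheta)$ be the remainder of $t+m_1\vartheta_1+m_2\vartheta_2$ modulo $\vartheta$. If $m'$ is the right neighbor of $m$, then $t_m+\vartheta_1\in\{t_{m'},t_{m'}+\vartheta\}$, and similarly for the upper neighbor. So if all the times $t_m$ and $t_m+\vartheta$ were legal, then $m\mapsto I^u_{t_m}=I^u_{t_m+\vartheta}$ would tile the square. Each map $t\mapsto t_m$ preserves Lebesgue measure. Hence the illegal times in $[0,2\vartheta)$ have measure at least $\vartheta/M^2$, and $V(0)<0$.\qed

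\section{Application to impulse control of SFDEs}\label{sec:SFDE}
We now let the input drive a state $X$ in $\R^k$. Let $B$ be a Brownian motion and $\tilde P$ a compensated Poisson random measure with L\'evy measure $\Pi$, both relative to a filtration that contains $\bbF$ and satisfies the usual conditions. Let $\nu$ be a probability measure on $\R_+$, and regard the history $\bar X_t:=(X_{(t-r)-})_{r\geq0}$ as an element of $L^2(\nu;\R^k)$, with norm $|\cdot|_\nu$. This allows for both discrete and distributed delays in the state, which need not be related to the $\theta_i$.

For $\sigma\in\mcR$ we let $X_t=x_0\in\R^k$ for $t\leq0$ and
\begin{equation}\label{eq:SFDE}
dX_t=\int a(t,\bar X_t,\bb)\sigma_t(d\bb)\,dt+\Sigma(t,\bar X_t)dB_t+\int\gamma(t,\bar X_t,z)\tilde P(dt,dz).
\end{equation}
Given an arbitrary random horizon $\eta:\Omega\to[0,\infty]$, the reward is
\[
J(\sigma):=\E\Big[\int_0^\eta e^{-\rho t}\int\phi(t,\bar X_t,\bb)\sigma_t(d\bb)\,dt\Big],\qquad J(u):=J(\sigma^u).
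\]

\subsection{Assumptions}
\begin{ass}\label{ass}
The coefficients are Borel measurable, and there is a $K\geq1$ such that, in Euclidean and Hilbert--Schmidt norms:
\begin{enumerate}[i)]
\item Each $g\in\{a,\phi\}$ is continuous in $\bb$, bounded by $K$, and satisfies
\[
|g(t,y,\bb)-g(t',y',\bb)|\leq K\big(|t-t'|^{1/2}+|y-y'|_\nu\big).
\]
\item We have $|\Sigma(t,y)|^2+\int|\gamma(t,y,z)|^2\Pi(dz)\leq K^2$ and
\[
|\Sigma(t,y)-\Sigma(t,y')|^2+\int|\gamma(t,y,z)-\gamma(t,y',z)|^2\Pi(dz)\leq K^2|y-y'|_\nu^2.
\]
\item $\rho>\rho_0:=8K^2$.
\end{enumerate}
\end{ass}

This assumption is in force for the rest of the section. By the usual Picard iteration, \eqref{eq:SFDE} has a unique c\`adl\`ag solution, and
\begin{equation}\label{eq:increments}
\E|\bar X_{t+x}-\bar X_t|_\nu^2\leq4K^2x,\qquad0\leq x\leq1.
\end{equation}

\subsection{The limiting value}
We use the norm $\|Z\|_*^2:=\int_0^\infty e^{-2\rho_0t}\E|Z_t|^2dt$.

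\begin{lem}\label{lem:stab}
Let $\sigma,\sigma'\in\mcR$ and let $X$ be the state under $\sigma$. Define
\[
G(t,\bb):=\big(a(t,\bar X_t,\bb),\ett_{[t<\eta]}\phi(t,\bar X_t,\bb)\big),\qquad D_t:=\int_0^t\int G(s,\bb)(\sigma'_s-\sigma_s)(d\bb)\,ds.
\]
Then $|J(\sigma')-J(\sigma)|\leq C\|D\|_*$.
\end{lem}

\noindent\emph{Proof.} Let $X'$ be the state under $\sigma'$ and put $Z:=X'-X$. The coefficients are bounded, so $\|Z\|_*<\infty$. As $Z$ vanishes at negative times, the process $|\bar Z_t|_\nu$ has norm at most $\|Z\|_*$. By Young's inequality, integration in time has operator norm at most $1/\rho_0$. By the It\^o isometry, stochastic integration has operator norm $1/\sqrt{2\rho_0}$. Thus
\[
\|Z\|_*\leq\|D\|_*+\big(K/\rho_0+K/\sqrt{2\rho_0}\big)\|Z\|_*\leq\|D\|_*+\tfrac12\|Z\|_*.
\]
The Lipschitz property of $\phi$ and integration by parts give
\[
|J(\sigma')-J(\sigma)|\leq\int_0^\infty e^{-\rho t}\big(K\E|\bar Z_t|_\nu+\rho\E|D_t|\big)dt.
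\]
Since $\rho>\rho_0$, the Cauchy--Schwarz inequality completes the proof.\qed

\begin{thm}\label{thm:SFDEvalue}
Under Assumption~\ref{ass}, $V(0)=\sup_{\sigma\in\mcR_\Lambda}J(\sigma)$. The supremum is attained if $\bbF$ is trivial.
\end{thm}

\noindent\emph{Proof.} Fix $\sigma\in\mcR_\Lambda$. By \eqref{eq:approx}, we can choose $\sigma'=\sigma^u$ so that $\E|D_t|$ is arbitrarily small at any finite set of times. As $D$ is Lipschitz in $t$, uniformly in $u$ and $\omega$, we can make $\|D\|_*$ arbitrarily small. Lemma~\ref{lem:stab} gives $V(0)\geq J(\sigma)$, and the opposite inequality is clear.

If $\bbF$ is trivial, then $\mcR$ consists of deterministic Young measures and is compact and metrizable. Along a sequence converging to $\sigma$ we have $D_t\to0$ for all $t$ and $\omega$. By dominated convergence and Lemma~\ref{lem:stab}, $J$ is continuous on $\mcR$.\qed

\subsection{The worst-case rate}
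The reward is now non-linear in $\sigma$. The fluctuations in \eqref{eq:var} therefore have a price, and a second exponent appears.

\begin{thm}\label{thm:SFDErate}
Fix the delays, $K\geq1$ and $\rho>8K^2$. Let $\Delta(\delta)$ be the supremum of $V(0)-V(\delta)$ over all problems satisfying Assumption~\ref{ass}, in all dimensions and with all compact input sets, filtrations and horizons. Then, for all $\delta\in(0,1]$,
\[
c\max\Big\{\frac1{L(\delta)},\delta^{1/(d+2)}\Big\}\leq\Delta(\delta)\leq C\max\Big\{\frac1{L(\delta)},\delta^{1/(d+2)}\Big\}.
\]
\end{thm}

\noindent\emph{Proof.} \textbf{Step 1.} For the upper bound we may again assume that $c_0L(\delta)\geq1$. Put
\[
n:=\big\lfloor\min\{c_0L(\delta),\delta^{-1/(d+2)}\}\big\rfloor,\qquad h:=\delta n.
\]
Then $h\leq n^{d-1}h=n^d\delta\leq n^{-2}$. Given $u\in\mcU$, take $u'$ from Lemma~\ref{lem:hold}, and let $G$ and $D$ be as in Lemma~\ref{lem:stab} with $\sigma=\sigma^u$ and $\sigma'=\sigma^{u'}$.

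By \eqref{eq:increments}, the $L^2(\Prob)$-norm of $\int_0^Tw_G(t,x)dt$ is at most $C(1+T)\sqrt x$ for $x\leq1$. Here the horizon contributes at most $Kx$. Applying \eqref{eq:bias} and \eqref{eq:var} to $G/(2K)$ for each $\omega$, we get
\[
\E\hE|D_T|^2\leq C(1+T)^2\big(n^{-2}+h+n^{d-1}h\big)\leq C(1+T)^2n^{-2}.
\]
Hence $\hE[\|D\|_*+\delta N(u')]\leq C/n$, and some realization of $\zeta$ satisfies the same bound. Lemma~\ref{lem:stab} now gives $V(\delta)\geq J(u)-C/n$.

\medskip
\noindent\textbf{Step 2.} The example in Theorem~\ref{thm:rate}.b) satisfies Assumption~\ref{ass}, so $\Delta(\delta)\geq c/L(\delta)$. Now let $n:=\lfloor\delta^{-1/(d+2)}\rfloor$ and $h:=\delta n$. It remains to show that $\Delta(\delta)\geq c/n$. This follows from the bound just stated unless $n\leq c_0L(\delta)$, which we therefore assume.

Take the rule with $A=\{1,\ldots,M\}$ in which every $E_i$ is equality. Let $k=M$, $x_0=0$, $\eta=\infty$ and $\Sigma=\gamma=0$, and let $\nu$ be the point mass at zero. Let the drift be the $j$th unit vector when the current input is $j\in A$, and zero when it is $b_*$. Finally, let
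\[
\phi(t,y,\bb):=-\tfrac12\big(\psi(\bb)+|y|\wedge1\big).
\]
Consider the $\Lambda$-field under which all sites at non-negative times carry one common, uniformly distributed element of $A$. Its marginal charges only legal vectors for $t\geq0$, and it gives $|X_t|=t/\sqrt M$. By Theorem~\ref{thm:SFDEvalue}, $V(0)\geq-C/\sqrt M$.

Next, fix a path of an impulse control $u$. Since $|X_t|$ is non-decreasing, the reward net of costs is at most
\begin{equation}\label{eq:net}
-\tfrac12\mcE(u)-c\big(|X_{5\theta_p}|\wedge1\big).
\end{equation}
Moreover, $|X_{5\theta_p}|^2$ is the area of the set of pairs $(t,t')\in[0,5\theta_p]^2$ with $I^u_t=I^u_{t'}\in A$.

Some interval of length $\theta_p$ contains at least $cn^{d-1}$ points of $Q_n$. Subtracting one of them, we obtain an $h$-separated set $S\subset\Lambda$ with $\#S\geq cn^{d-1}$, all of whose elements satisfy $|\lambda|\leq\theta_p$ and $\|\lambda\|\leq Cn$. For $\lambda\in S$ and $x\in[0,h)$, Lemma~\ref{lem:loop} shows that $I^u_{t+\lambda+x}=I^u_t\in A$ for all $t\in[2\theta_p,3\theta_p]$ outside a set of measure $Cn\mcE(u)$. The numbers $\lambda+x$ are distinct. So either $Cn\mcE(u)\geq\theta_p/2$, or
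\[
|X_{5\theta_p}|^2\geq\tfrac12\theta_p\,h\,\#S\geq cn^d\delta\geq cn^{-2}.
\]
In both cases \eqref{eq:net} is at most $-c/n$, with $c$ independent of $M$. Taking $M$ to be a large multiple of $n^2$ gives $V(0)-V(\delta)\geq c/n$.\qed

\begin{rem}
By Remark~\ref{rem:dioph}, $\Delta(\delta)$ has order $\delta^{1/(d+2)}$ for almost all delays. The dimension and the input set in Step 2 grow as $\delta\to0$. For a fixed dimension and almost all delays, our results place the worst-case exponent between $1/(d+2)$ and $1/d$, and we have not determined it. Nor do we treat inputs that act on the noise coefficients.
\end{rem}

Our last example shows that the limiting value is not stable under small changes of the delays.

\begin{example}
Let the delays be $1$ and $\vartheta>1$, let $A=\{0,1\}$, and let both relations require the two inputs to differ. Take $f=-\psi$. If $\vartheta$ is irrational, then $W(m_1+m_2\vartheta):=m_1+m_2\bmod2$ is a solution, and $V(0)=0$ by Lemma~\ref{lem:rule}. If $\vartheta=j/l$ with $j+l$ odd, then $j$ steps of size $1$ and $l$ steps of size $-\vartheta$ form a closed walk of odd length. There is then no solution, and $V(0)<0$. Hence $V(0)$ is discontinuous at a dense set of values of $\vartheta$.
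\end{example}

\begin{thebibliography}{99}

\bibitem{BL}
A.~Bensoussan and J.-L.~Lions.
\newblock {\em Impulse Control and Quasi-Variational Inequalities}.
\newblock Gauthier-Villars, 1984.

\bibitem{Berger}
R.~Berger.
\newblock The undecidability of the domino problem.
\newblock {\em Mem. Amer. Math. Soc.}, 66, 1966.

\bibitem{BS}
D.~P.~Bertsekas and S.~E.~Shreve.
\newblock {\em Stochastic Optimal Control: The Discrete-Time Case}.
\newblock Academic Press, 1978.

\bibitem{BP}
B.~Bruder and H.~Pham.
\newblock Impulse control problem on finite horizon with execution delay.
\newblock {\em Stochastic Process. Appl.}, 119:1436--1469, 2009.

\bibitem{CRT}
J.~Cai, M.~Rosenbaum, and P.~Tankov.
\newblock Asymptotic lower bounds for optimal tracking: a linear programming approach.
\newblock {\em Ann. Appl. Probab.}, 27:2455--2514, 2017.

\bibitem{CKR}
G.~Calinescu, H.~Karloff, and Y.~Rabani.
\newblock Approximation algorithms for the 0-extension problem.
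\newblock {\em SIAM J. Comput.}, 34:358--372, 2005.

\bibitem{CRV}
C.~Castaing, P.~Raynaud de Fitte, and M.~Valadier.
\newblock {\em Young Measures on Topological Spaces}.
\newblock Kluwer, 2004.

\bibitem{CGHU}
J.-R.~Chazottes, J.-M.~Gambaudo, M.~Hochman, and E.~Ugalde.
\newblock On the finite-dimensional marginals of shift-invariant measures.
\newblock {\em Ergodic Theory Dynam. Systems}, 32:1485--1500, 2012.

\bibitem{DHH}
B.~Djehiche, S.~Hamad\`ene, and I.~Hdhiri.
\newblock Stochastic impulse control of non-Markovian processes.
\newblock {\em Appl. Math. Optim.}, 61:1--26, 2010.

\bibitem{HH}
S.~Hamad\`ene and I.~Hdhiri.
\newblock Optimal stochastic impulse control problem with delay with actions decided at the execution time.
\newblock {\em arXiv:2601.15803}, 2026.

\bibitem{JP}
J.~J\"onsson and M.~Perninge.
\newblock Finite horizon impulse control of stochastic functional differential equations.
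\newblock {\em arXiv:2006.09768}, 2020.

\bibitem{Kal}
O.~Kallenberg.
\newblock {\em Foundations of Modern Probability}.
\newblock Springer, 2nd edition, 2002.

\bibitem{OW}
D.~S.~Ornstein and B.~Weiss.
\newblock Ergodic theory of amenable group actions. I: The Rohlin lemma.
\newblock {\em Bull. Amer. Math. Soc.}, 2:161--164, 1980.

\bibitem{PerSwitch}
M.~Perninge.
\newblock A finite horizon optimal switching problem with memory and application to controlled SDDEs.
\newblock {\em Math. Methods Oper. Res.}, 91:465--500, 2020.

\bibitem{Per}
M.~Perninge.
\newblock Infinite horizon impulse control of stochastic functional differential equations.
\newblock {\em arXiv:2003.08833}, 2020.

\bibitem{Piv}
M.~Pivato.
\newblock Building a stationary stochastic process from a finite-dimensional marginal.
\newblock {\em Canad. J. Math.}, 53:382--413, 2001.

\bibitem{RV}
J.~F.~Rosenblueth and R.~B.~Vinter.
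\newblock Relaxation procedures for time delay systems.
\newblock {\em J. Math. Anal. Appl.}, 162:542--563, 1991.

\bibitem{RWZ}
J.~F.~Rosenblueth, J.~Warga, and Q.~J.~Zhu.
\newblock On the characterization of properly relaxed delayed controls.
\newblock {\em J. Math. Anal. Appl.}, 209:274--290, 1997.

\bibitem{SBD}
S.~Sager, H.~G.~Bock, and M.~Diehl.
\newblock The integer approximation error in mixed-integer optimal control.
\newblock {\em Math. Program.}, 133:1--23, 2012.

\bibitem{Schmidt}
W.~M.~Schmidt.
\newblock {\em Diophantine Approximation}.
\newblock Lecture Notes in Math. 785, Springer, 1980.

\bibitem{Vor}
N.~N.~Vorob'ev.
\newblock Consistent families of measures and their extensions.
\newblock {\em Theory Probab. Appl.}, 7:147--163, 1962.

\bibitem{Warga}
J.~Warga.
\newblock {\em Optimal Control of Differential and Functional Equations}.
\newblock Academic Press, 1972.

\bibitem{WZ}
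J.~Warga and Q.~J.~Zhu.
\newblock A proper relaxation of shifted and delayed controls.
\newblock {\em J. Math. Anal. Appl.}, 169:546--561, 1992.

\end{thebibliography}
\end{document}
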